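\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Poi}{\mathrm{Poi}}

\begin{document}
\title{The Sample Cost of Amplifying Inter-message Distance: Sharp Thresholds for M-I Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The message identification (M-I) divergence of She, Liu and Fan has a parameter $\varpi$ that amplifies the distance between distributions. We ask what this amplification costs in samples, and find that $\varpi$ is exactly a number of samples per symbol. A distribution on $k$ symbols can be learned from $n$ samples with bounded M-I risk if and only if $n/k$ stays above $\varpi$ by a fixed margin. The minimax risk is asymptotic to $\sqrt{\varpi\log k}$ at $n=\varpi k$, and to $(\varpi k/n-1)\log n$ below this threshold. Both statements follow from one explicit formula, which gives the risk with its leading constant whenever it diverges, for arbitrary growth of $k$, $n$ and $\varpi$. A limit of the formula gives the sharp minimax risk for the worst-case likelihood ratio. We then consider outlier detection for a uniform source. The sharp threshold is $\varpi k/\log\log k$ samples for M-I divergence. For its symmetrized form, the minimax error with $k\log k+ck\log\log k$ samples tends to the staircase $\Pr\{\Poi(\varpi)>c\}$.
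\end{abstract}

\begin{IEEEkeywords}
Message Identification (M-I) Divergence, Discrete Distribution Estimation, Minimax Risk, Sharp Threshold, Outlier Detection
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{I}{n} large data sets, the number of possible messages is often comparable to the number of observations. The divergence used to compare distributions then matters, because it decides how much a few rare messages contribute to the distance.

She, Liu and Fan \cite{SLF} proposed M-I divergence in order to enlarge the distance between nearby distributions. They showed that it increases with a parameter $\varpi$ and dominates Kullback-Leibler (K-L) divergence when $\varpi\ge1$. They estimated it by inserting smoothed empirical distributions, applied it to outlier detection, and left the selection of $\varpi$ for future work.

In this paper, we ask how much amplification a sample of a given size can support. A learned distribution is a useful reference only if the source itself is not far from it. So we first determine how many samples keep the source within bounded M-I divergence of its estimate. We then determine how many samples reveal every source that M-I divergence regards as an outlier. We begin by reviewing what is known for other divergences.

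\subsection{Learning and Testing under Divergence Measures}
Let $k$ be the alphabet size and $n$ the sample size.

a). For K-L divergence, the minimax risk is asymptotic to $(k-1)/(2n)$ for fixed $k$ \cite{BS}. Large alphabets are treated in \cite{Pan04}, and high-probability bounds in \cite{Mou,HOE}. The add-one estimator has risk at most $k/n$, so the risk is bounded at every positive ratio $n/k$.

b). Kamath et al. \cite{KOPS} obtain tight bounds for the $\ell_1$ and $\chi^2$ losses, which are also bounded at every positive ratio $n/k$. They find the leading constant for smooth $f$-divergences when $k$ is fixed, all probabilities are bounded away from zero, and $f$ is subexponential. None of these three conditions holds here.

c). The closest work on large likelihood ratios is that of Ueno and Wolfer \cite{UW} on the hockey-stick divergence. They combine add-constant smoothing with a Chernoff bound, as we do. Their upper and lower bounds decay exponentially in $n/k$, with different exponents. For the additive sup norm, see \cite{KP}.

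d). Uniformity can be tested with $\Theta(\sqrt k)$ samples at a fixed total variation or K-L distance \cite{Pan08,DKW}. Sharp constants are known for sparse alternatives \cite{ACW,BM} and for sup-norm separation \cite{KCG}.

To our knowledge, neither problem has been studied for M-I divergence, and no threshold at a finite ratio $n/k$ has been established for bounded risk under any of the usual divergences.

\subsection{The Minimax Risk under M-I Divergence}
\begin{defn}
For distributions $P,Q$ on $\{1,\dots,k\}$ and $\varpi>0$, the M-I divergence of \cite{SLF} is
\begin{equation}\label{eq:MI}
D_\varpi(P\|Q)=\log\sum_{i:\,p_i>0}p_i\,e^{\varpi p_i/q_i}-\varpi\in[0,\infty].
\end{equation}
Its minimax risk is
\begin{equation}
R_\varpi(k,n)=\inf_{\hat P}\sup_P\ \E\,D_\varpi(P\|\hat P),
\end{equation}
where $\hat P$ ranges over all estimators based on $n$ i.i.d. samples from $P$, and $P$ ranges over the whole simplex.
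\end{defn}

For fixed $\varpi,\epsilon>0$ and $k,n\to\infty$, our main result implies
\begin{equation}\label{eq:three}
R_\varpi(k,n)=
\begin{cases}
O(1), & n\ge(1+\epsilon)\varpi k,\\
(1+o(1))\sqrt{\varpi\log k}, & n=\lceil\varpi k\rceil,\\
(1+o(1))(\varpi k/n-1)\log n, & n\le(1-\epsilon)\varpi k.
\end{cases}
\end{equation}

The location of the threshold has a simple explanation. A symbol of probability $p$ is unseen with probability about $e^{-np}$. If it then receives mass $q$, its term in \eqref{eq:MI} is multiplied by $e^{\varpi p/q}$. The two exponentials balance at $q=\varpi/n$, whatever $p$ is. An estimator can give this mass to every symbol only if $n\ge\varpi k$.

\subsection{Organization}
Section II introduces a scalar risk function and proves its basic properties. Section III shows that this function gives the minimax risk, and derives \eqref{eq:three}. Section IV treats outlier detection, and Section V concludes. The four theorems are proved in the appendices.

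\section{The Properties of the Risk Function}
Assume $\min\{k,n\}\ge3$, and put
\begin{equation}
L=\log\min\{k,n\},\qquad \rho=\frac{\varpi k}{n},\qquad
\psi(t)=\frac{t}{1-e^{-t}},\qquad \phi(t)=e^t-1-t.
\end{equation}
The function $\psi(t)=\frac t2+\frac t2\coth\frac t2$ is convex on $[0,\infty)$, with $\psi(0)=1$ and $\frac12\le\psi'\le1$. Hence $(\psi(t)-1)/t$ is increasing. We also use
\begin{equation}\label{eq:elem}
\max\{t,1+t/2\}\le\psi(t)\le1+t,\qquad t^2/2\le\phi(t)\le t^2e^t/2.
\end{equation}

\begin{defn}
For $t>0$ let $A(t)=\varpi+\rho L/t$ and $B(t)=A(t)\psi(t)-L$. The risk function is
\begin{equation}\label{eq:Lambda}
\Lambda=\Lambda(k,n,\varpi)=\min_{t>0}\max\{A(t),B(t)\}-\varpi.
\end{equation}
We write $r=\Lambda+\varpi$.
\end{defn}

When $L/t$ is added to every count, $A(t)$ is the cost of taking mass away from frequent symbols. The quantity $B(t)$ is the cost of the most underestimated rare symbol.

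\subsection{The Tail Property}
The function $\psi$ comes from the following form of Chernoff's bound, which does not depend on the probability being estimated.

\begin{prop}\label{prop:tail}
If $N$ is binomial with parameters $n,p$, then for all $b,t>0$,
\begin{equation}
\Pr\Big\{\frac{np}{N+b}>\psi(t)\Big\}\le e^{-bt}.
\end{equation}
\end{prop}
\begin{proof}
The event is $N<np/\psi(t)-b$. Since $\E e^{-tN}\le e^{-np(1-e^{-t})}=e^{-tnp/\psi(t)}$, Markov's inequality gives the claim.
\end{proof}

\subsection{The Balance Property}
\begin{prop}\label{prop:bal}
Let $\theta_1>0$ solve $\phi(\theta_1)=kL/n$, and let $\theta$ be the least $t\ge\theta_1$ with $B(t)\ge A(t)$. Then $r=B(\theta)\ge A(\theta)$. The number
\begin{equation}
m=\frac{kL}{n\phi(\theta)}
\end{equation}
lies in $(0,1]$, and $A(\theta)=r$ if $m<1$. Moreover,
\begin{equation}\label{eq:bal}
w_0+w_1=1,\qquad\text{where}\quad w_0=\frac{\varpi(1-m)}{r},\quad w_1=\frac{\varpi me^\theta}{r+L}.
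\end{equation}
\end{prop}
\begin{proof}
We have $B(t)+L=(\varpi t+\rho L)/(1-e^{-t})$, whose derivative has the sign of $\varpi\phi(t)-\rho L$. So $B$ decreases up to $\theta_1$ and increases afterwards. The function $A$ decreases, and
\[
B(t)-A(t)=(\varpi t+\rho L)\frac{\psi(t)-1}{t}-L
\]
increases to infinity. Thus $\theta$ exists, and either $\theta=\theta_1$ or $A(\theta)=B(\theta)$. In both cases $\theta$ minimizes $\max\{A,B\}$. The statements about $m$ follow.

Since $\rho L=\varpi m\phi(\theta)$,
\begin{equation}\label{eq:A}
A(\theta)=\varpi\big(1+m\phi(\theta)/\theta\big).
\end{equation}
Also $r+L=A(\theta)\psi(\theta)$ and $e^\theta/\psi(\theta)=1+\phi(\theta)/\theta$. Hence $w_1=\varpi m(1+\phi(\theta)/\theta)/A(\theta)$. In both cases above $w_0=\varpi(1-m)/A(\theta)$, so \eqref{eq:A} gives \eqref{eq:bal}.
\end{proof}

\begin{rem}
Identity \eqref{eq:bal} describes the hardest source. One symbol has mass about $1-m$. The remaining mass is spread evenly, except for a few hidden symbols that are $e^\theta$ times more likely. To keep the loss near $\Lambda$, an estimator must give mass $w_0$ to the first symbol and mass $w_1$ to all the possible hiding places. No mass is left over to do better.
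\end{rem}

\subsection{The Inequality Property}
The next bounds control the effect of perturbing \eqref{eq:bal}, uniformly in all three parameters.

\begin{prop}\label{prop:ineq}
Define $\kappa$ by $1/\kappa=w_0+w_1r/(r+L)$. Then:
\begin{enumerate}
\item[(a)] $w_1r/(r+L)\le2\Lambda/L$;
\item[(b)] $\Lambda\ge\min\{L/8,\sqrt{\varpi L/8}\}$ if $m>1/2$;
\item[(c)] $\kappa\le1+\min\{\theta,\,2\sqrt{L/\varpi}\}$;
\item[(d)] $me^\theta\ge\min\{1,\Lambda/L\}$ and $\varpi m(e^\theta-1)\le\Lambda+L$;
\item[(e)] $r\le4\varpi Lke^{-L}$.
\end{enumerate}
\end{prop}
\begin{proof}
From $r+L=A(\theta)\psi(\theta)\le r(1+\theta)$ we get $L/r\le\theta$. With \eqref{eq:A} and \eqref{eq:elem}, this gives
\begin{equation}\label{eq:key}
\Lambda\ge\varpi m\phi(\theta)/\theta\ge\varpi m\theta/2\ge\varpi mL/(2r).
\end{equation}

(a) By \eqref{eq:bal} and \eqref{eq:key}, $w_1r=\Lambda+\varpi m\le\Lambda(1+2r/L)\le2\Lambda(r+L)/L$.

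(b) For $m>1/2$, \eqref{eq:key} gives $\Lambda(\Lambda+\varpi)\ge\varpi L/4$. The cases $\Lambda\le\varpi$ and $\Lambda>\varpi$ give the two terms of the minimum.

(c) By \eqref{eq:bal}, $\kappa\le1+L/r\le1+\theta$. If $m>1/2$, then $r^2\ge\Lambda r\ge\varpi L/4$, so $L/r\le2\sqrt{L/\varpi}$. If $m\le1/2$, then also $\kappa\le1/w_0\le2r/\varpi$, so $\kappa\le1+\sqrt{2L/\varpi}$.

(d) The first bound is clear if $m=1$. If $m<1$, then $L=A(\theta)(\psi(\theta)-1)\ge\varpi\theta/2$, and so
\[
\Lambda=\varpi m\phi(\theta)/\theta\le\varpi m\theta e^\theta/2\le Lme^\theta.
\]
For the second bound, $\varpi m(e^\theta-1)=w_1(r+L)-\varpi m=\Lambda+w_1L$.

(e) Taking $t=1$ in \eqref{eq:Lambda} gives $r\le2\varpi(1+kL/n)$, and $ke^{-L}=\max\{1,k/n\}$.
\end{proof}

\section{Distribution Estimation under M-I Divergence}
\subsection{The Smoothed Estimator and Its Optimality}
Let $N_i$ be the number of occurrences of symbol $i$. With $\theta$ from Proposition \ref{prop:bal}, define the estimator $\hat P_b$ by
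\begin{equation}\label{eq:est}
\hat p_i=\frac{N_i+b}{n+kb},\qquad b=\frac L\theta+\frac1\rho.
\end{equation}
Fix any $\varpi_0\in(0,1]$. Below, $C$ denotes positive constants that depend only on $\varpi_0$.

\begin{thm}\label{thm:up}
For all $\varpi\ge\varpi_0$, $k,n\ge3$ and $P$,
\begin{equation}
\E\,D_\varpi(P\|\hat P_b)\le\Big(1+\frac2L\Big)\Lambda+2\log(1+\Lambda)+3+\log\frac1{\varpi_0}.
\end{equation}
\end{thm}

\begin{thm}\label{thm:low}
For all $\varpi\ge\varpi_0$ and $k,n\ge C$,
\begin{equation}\label{eq:low}
R_\varpi(k,n)\ge\Big(1-\frac{C\log L}{\sqrt L}\Big)\Lambda-C.
\end{equation}
Moreover, there is a prior on $P$ under which the loss of every estimator is at least the right side of \eqref{eq:low} with probability at least $1-C/L$.
\end{thm}

The proofs are in Appendices \ref{app:up} and \ref{app:low}. Together they show that
\[
R_\varpi(k,n)=(1+o(1))\Lambda
\]
along every sequence with $k,n,\Lambda\to\infty$ and $\varpi\ge\varpi_0$. They also show that the risk is bounded exactly when $\Lambda$ is.

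\begin{rem}
Estimator \eqref{eq:est} is the window kernel estimator of \cite{SLF} with its window widened to the whole alphabet, as in \cite{AA}, and with weight $s=(k-1)b/(n+kb)$. The data-driven weight in \cite{SLF} is tuned for squared error. It vanishes when all samples coincide, so its expected M-I loss is infinite unless $P$ is a point mass.
\end{rem}

\subsection{The Threshold and Its Critical Window}
\begin{cor}\label{cor:thr}
Fix $\varpi>0$ and let $k,n\to\infty$. Then $R_\varpi(k,n)$ is bounded if and only if $\limsup\rho<1$. If $\liminf\rho\ge1$, then
\begin{equation}
R_\varpi(k,n)\sim\Lambda_0:=\frac{(\rho-1)L+\sqrt{(\rho-1)^2L^2+4\varpi\rho L}}{2}.
\end{equation}
In particular \eqref{eq:three} holds, and for every fixed real $z$,
\begin{equation}
\rho=1+(z+o(1))\sqrt{\frac{\varpi}{\log k}}
\quad\Longrightarrow\quad
R_\varpi(k,n)\sim\frac{z+\sqrt{z^2+4}}{2}\sqrt{\varpi\log k}.
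\end{equation}
\end{cor}
\begin{proof}
Write $B(t)=\varpi t+(\rho-1)L+A(t)\,t/(e^t-1)$. The number $\Lambda_0$ solves
\begin{equation}\label{eq:quad}
\Lambda_0^2/L+(1-\rho)\Lambda_0=\varpi\rho.
\end{equation}
So $t_0=\rho L/\Lambda_0$ satisfies $\varpi t_0+(\rho-1)L=\Lambda_0$. Hence $A(t)\ge\Lambda_0$ for $t\le t_0$ and $B(t)\ge\Lambda_0$ for $t\ge t_0$, which gives $r\ge\Lambda_0$.

At $t=t_0+\log(2+\Lambda_0)$ we have $A(t)\le\varpi+\Lambda_0$ and $t/(e^t-1)\le\log(2+\Lambda_0)/(1+\Lambda_0)$. Thus $B(t)\le\Lambda_0+(2\varpi+1)\log(2+\Lambda_0)$, and
\[
\Lambda=\Lambda_0+O(\log(2+\Lambda_0)).
\]
By \eqref{eq:quad}, $\Lambda_0\le\varpi\rho/(1-\rho)$ when $\rho<1$, and $\Lambda_0\to\infty$ along any subsequence with $\liminf\rho\ge1$. Now apply Theorems \ref{thm:up} and \ref{thm:low}.
\end{proof}

\begin{rem}
No fixed pseudo-count $b$ attains the critical rate. Fix $\varpi$ and $\rho$, and let $P$ be uniform on $\lceil n/((1-\epsilon)\log n)\rceil$ symbols. With probability tending to one, one of them is unseen \cite{ER}. Its term in \eqref{eq:MI} alone gives a loss of at least $((1-\epsilon)(\rho+\varpi/b)-1+o(1))\log n$. At $\rho=1$ and for small $\epsilon$, this has order $\log k$. For $\varpi\ge1$, the same bound shows that the add-one estimator has unbounded risk at every fixed ratio $n/k$.
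\end{rem}

\subsection{The Limit of Infinite Amplification}
Because the theorems are uniform in $\varpi$, they also determine the risk for the worst-case likelihood ratio. This ratio is the exponential of the R\'enyi divergence of order infinity.

\begin{cor}
Let $y>0$ solve $y-\log(1+y)=kL/n$. As $\min\{k,n\}\to\infty$, with no relation imposed between $k$ and $n$,
\begin{equation}
\inf_{\hat P}\sup_P\ \E\Big[\max_i\frac{p_i}{\hat p_i}-1\Big]
=\Big(1+O\Big(\frac{\log L}{\sqrt L}\Big)\Big)y.
\end{equation}
This is attained by adding $L/\log(1+y)$ to every count.
\end{cor}
\begin{proof}
Note that $y=e^{\theta_1}-1$. Fix $k,n$, take $\varpi_0=1$, and let $\varpi\to\infty$. Eventually $\theta=\theta_1$, so $\Lambda=\varpi y-L$ and $b\to L/\theta_1$. We always have $D_\varpi(P\|Q)/\varpi\le\max_ip_i/q_i-1$. For fixed $P$, the difference tends to zero uniformly over positive $Q$. Divide both theorems by $\varpi$ and pass to the limit.
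\end{proof}

\section{Application to Outlier Detection}
\subsection{The Model}
In the sequence model of \cite{SLF}, typical sequences come from a known distribution and outliers from an unknown one. We consider the decision for one sequence of length $n$, when the typical distribution is the uniform distribution $U$.

Fix $\varpi,\epsilon>0$. For a class $\mathcal P$ of outlier distributions, the minimax error is
\begin{equation}
\mathcal E(\mathcal P,n)=\inf_{\text{tests}}\Big[\Pr\nolimits_U\{\text{reject}\}+\sup_{P\in\mathcal P}\Pr\nolimits_P\{\text{accept}\}\Big],
\end{equation}
where tests may be randomized. We study the classes
\begin{align}
\mathcal P_{\rm dir}&=\{P: D_\varpi(P\|U)\ge\epsilon\},\\
\mathcal P_{\rm sym}&=\{P: \tfrac12D_\varpi(P\|U)+\tfrac12D_\varpi(U\|P)\ge\epsilon\}.
\end{align}
The second class corresponds to the symmetrized score in Algorithm 2 of \cite{SLF}.

\subsection{The Detection Thresholds}
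\begin{thm}\label{thm:dir}
Let $k\to\infty$ and $n=(c+o(1))k/\log\log k$ with $c>0$. Then $\mathcal E(\mathcal P_{\rm dir},n)$ tends to $1$ if $c<\varpi$, and to $0$ if $c>\varpi$.
\end{thm}

\begin{thm}\label{thm:sym}
Let $k\to\infty$ and $n=k\log k+(c+o(1))k\log\log k$, where $c\in\mathbb R\setminus\{0,1,2,\dots\}$. Then
\begin{equation}
\mathcal E(\mathcal P_{\rm sym},n)\to\Pr\{\Poi(\varpi)>c\}.
\end{equation}
\end{thm}

Both theorems are proved in Appendix \ref{app:test}.

\begin{rem}
Neither limit depends on $\epsilon$. For the directed divergence, detection is cheaper than learning by only a factor $\log\log k$. The corresponding factor for K-L divergence has order $\sqrt k$. In Theorem \ref{thm:sym}, the step at $c=j$ occurs when a uniform source has shown every symbol $j+1$ times \cite{NS,ER}. The height of that step is $e^{-\varpi}\varpi^j/j!$.
\end{rem}

\section{Conclusion}
In this paper, we gave the parameter of M-I divergence an operational meaning. It is the critical number of samples per symbol for learning with bounded risk. It is also the sharp constant for directed detection, and the mean of the Poisson law that governs symmetrized detection. This yields a worst-case rule for parameter selection: when the reference distribution is learned from $n$ samples on $k$ symbols, $\varpi$ should be kept below $n/k$.

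Two cases are not covered. When $\Lambda$ stays bounded, our theorems show that the risk is bounded but do not give its limit. The detection thresholds are proved only for a uniform typical distribution.

\appendices
\section{Proof of Theorem \ref{thm:up}}\label{app:up}
Define $Y_i\ge0$ by $\psi(Y_i/b)=\max\{1,np_i/(N_i+b)\}$. Proposition \ref{prop:tail} gives $\Pr\{Y_i>y\}\le e^{-y}$.

Since $\psi(t)\ge t$, we also have $Y_i\le np_i$. So $Y_i>L$ is possible only if $p_i>1/n$, which holds for at most $\min\{k,n\}=e^L$ symbols. By the union bound, $M=\max_i(Y_i-L)_+$ satisfies $\Pr\{M>y\}\le e^{-y}$. Hence $\E M\le1$.

Put $a=\rho L/\theta\le\Lambda$, $\theta'=L/b<\theta$ and $A'=A(\theta')=\varpi+a+1$. Define the slopes
\[
g'=\frac{A'(\psi(\theta')-1)}{L},\qquad
g=\frac{A(\theta)(\psi(\theta)-1)}{L}=1+\frac{\Lambda-a}{L}.
\]
By \eqref{eq:elem}, $A'/b\le2g'$. Since $\psi$ is convex and $1$-Lipschitz,
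\begin{equation}\label{eq:chord}
\frac{\varpi p_i}{\hat p_i}=A'\frac{np_i}{N_i+b}\le A'\psi(Y_i/b)\le A'+g'\min\{Y_i,L\}+2g'M.
\end{equation}
Since $(\psi(t)-1)/t$ is increasing,
\[
\frac{g'}{g}\le\frac{A'\theta'}{A(\theta)\theta}=\frac{1+\varpi/(a+1)}{1+\varpi/a}=1-\eta,
\qquad \eta=\frac{\varpi}{(a+1)(a+\varpi)}\ge\frac{\varpi_0}{(1+\Lambda)^2}.
\]
As $g\ge1$, this gives $g'\le(g-1)+(1-\eta)$. Therefore
\[
\E e^{g'\min\{Y_i,L\}}\le e^{(g-1)L}\,\E e^{(1-\eta)Y_i}\le e^{\Lambda-a}/\eta.
\]
Insert \eqref{eq:chord} into \eqref{eq:MI} and apply Jensen's inequality to the logarithm. We obtain
\[
\E D_\varpi(P\|\hat P_b)\le(a+1)+2g'+(\Lambda-a)+\log(1/\eta).
\]
Since $g'\le g\le1+\Lambda/L$, the theorem follows. \hfill$\square$

\section{Proof of Theorem \ref{thm:low}}\label{app:low}
Hiding a rare symbol behind a dominant one is the idea of the K-L lower bounds in \cite{Mou}. Here we hide many symbols, in a background whose level is set by Proposition \ref{prop:bal}.

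We may assume that $L$ is large in terms of $\varpi_0$. We may also assume $\Lambda\ge4$, since otherwise the right side of \eqref{eq:low} is negative for $C\ge4$. Put $K=k-1$, $\sigma=\Lambda/r$, and
\begin{equation}
\delta=\frac{8\log L}{L}+\theta\sqrt{\frac{6\log L}{L\phi(\theta)}},\qquad
\Delta=4\kappa\delta\Lambda,\qquad h=1-(1-\delta)m,\qquad r'=r-\Delta-\log\frac2h.
\end{equation}

By \eqref{eq:elem}, $\delta\le1/2$. The function $t(1+t)/\sqrt{\phi(t)}$ is bounded, so Proposition \ref{prop:ineq}(c) gives $\kappa\delta\le C\log L/\sqrt L$. If $m\le1/2$, then $\log(2/h)\le\log4$. If $m>1/2$, then $h\ge\delta$ and Proposition \ref{prop:ineq}(b) give $\log(2/h)\le\log L\le C\Lambda\log L/\sqrt L$. Thus
\begin{equation}\label{eq:rprime}
r'-\varpi\ge\Big(1-\frac{C\log L}{\sqrt L}\Big)\Lambda-\log4,\qquad r'\ge r/2.
\end{equation}
We construct a prior under which every estimator satisfies
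\begin{equation}\label{eq:goal}
\Pr\{D_\varpi(P\|\hat P)\le r'-\varpi\}\le C/L.
\end{equation}
Since the loss is nonnegative, \eqref{eq:rprime} and \eqref{eq:goal} imply both assertions of the theorem.

Let
\[
u=\frac{(1-\delta)m}{K},\qquad v=ue^\theta,\qquad \pi=\frac{\varpi}{rL^3}.
\]
Include each $i\le K$ in a random set $S$ independently with probability $\pi$. Give weight $v$ to the symbols in $S$, weight $u$ to the other symbols $i\le K$, and weight $h$ to symbol $k$. The total weight is $Z=1+|S|(v-u)$, and $P$ is the vector of weights divided by $Z$.

Proposition \ref{prop:ineq}(d) and $\Lambda+L\le2L\Lambda$ give $\E(Z-1)\le2\sigma/L^2$. With $Z_0=1+\sigma/L$, it follows that
\begin{equation}\label{eq:Z}
\Pr\{Z>Z_0\}\le2/L.
\end{equation}
Finally, define
\[
\bar q=\frac{\varpi v}{Z_0(r'+L+2\log L)},\qquad T(Q)=\{i\le K:q_i<\bar q\}.
\]
The first lemma says that an accurate estimate identifies a large set that avoids $S$.

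\begin{lem}\label{lem:budget}
If $Z\le Z_0$ and $D_\varpi(P\|Q)\le r'-\varpi$, then $T(Q)\cap S=\emptyset$ and $|T(Q)|\ge K/(8L^2)$.
\end{lem}
\begin{proof}
Each term of the sum in \eqref{eq:MI} is at most $e^{r'}$, so
\begin{equation}\label{eq:term}
q_i\ge\frac{\varpi p_i}{r'+\log(1/p_i)}\quad\text{for all }i.
\end{equation}
We have $me^\theta\ge m\phi(\theta)=kL/n$, and $me^\theta\ge1/L$ by Proposition \ref{prop:ineq}(d). Hence $v/Z\ge me^\theta/(4k)\ge e^{-L}/L^2$. Now \eqref{eq:term} gives
\begin{equation}\label{eq:floors}
q_i\ge\bar q\quad(i\in S),\qquad q_i\ge e^{-2\theta}\bar q\quad(i\le K),\qquad
q_k\ge q_*:=\frac{\varpi h}{Z_0(r-\Delta)}.
\end{equation}
For the middle bound, replacing $v$ by $u$ divides the numerator by $e^\theta$ and multiplies the bound on the denominator by at most $1+\theta\le e^\theta$. The first bound shows that $T(Q)\cap S=\emptyset$.

Next we add up the required masses. Note that $\varpi h/r=(1-\delta)w_0+\delta(1-\sigma)$. Using $r'\le r-\Delta$ and $1/(1-y)\ge1+y$ for $y<1$, we get
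\begin{align*}
Z_0(q_*+K\bar q)
&\ge\delta(1-\sigma)+(1-\delta)\Big[w_0\Big(1+\frac\Delta r\Big)+w_1\Big(1+\frac{\Delta-2\log L}{r+L}\Big)\Big]\\
&\ge1-\delta\sigma+\frac{\Delta}{2\kappa r}-\frac{4\sigma\log L}{L}\\
&=1+\sigma\Big(\delta-\frac{4\log L}{L}\Big)\ \ge\ 1+\frac{3\sigma}{L}\ \ge\ Z_0^2.
\end{align*}
The second line uses \eqref{eq:bal}, the definition of $\kappa$, and Proposition \ref{prop:ineq}(a). Thus $q_*+K\bar q\ge1+\sigma/L$.

Since $\sum_iq_i=1$, \eqref{eq:floors} now forces $|T(Q)|(1-e^{-2\theta})\bar q\ge\sigma/L$. On the other hand, Proposition \ref{prop:ineq}(d) and \eqref{eq:rprime} give
\[
K(1-e^{-2\theta})\bar q\le\frac{2\varpi m(e^\theta-1)}{r'}\le\frac{4(\Lambda+L)}{r}\le8L\sigma.
\]
Dividing the two inequalities proves the lemma.
\end{proof}

The second lemma says that the sample does not reveal such a set.

\begin{lem}\label{lem:hide}
For every set $T\subseteq\{1,\dots,K\}$ computed from the $n$ samples,
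\[
\Pr\{T\cap S=\emptyset,\ |T|\ge K/(8L^2)\}\le C/L.
\]
\end{lem}
\begin{proof}
Let $n'=(1+1/L)n$. Given $S$, extend the sample to an infinite i.i.d. sequence and reveal its first $\mathcal N$ terms, where $\mathcal N\sim\Poi(n'Z)$ is independent of the sequence. Since $Z\ge1$, Chebyshev's inequality gives $\Pr\{\mathcal N<n\}\le2L^2/n\le1/L$. On the event $\mathcal N\ge n$, the set $T$ is determined by the revealed data.

Given $S$, the revealed counts $N_i$ are independent Poisson variables. For $i\le K$, the mean is $x=n'u$ if $i\notin S$ and $xe^\theta$ if $i\in S$. The count $N_k$ and the order of the data carry no further information about $S$. So, given the revealed data, the events $\{i\in S\}$ are independent, with odds
\begin{equation}\label{eq:odds}
\frac{\pi}{1-\pi}\exp\{\theta(N_i-x)-x\phi(\theta)\}.
\end{equation}
Here
\[
x\phi(\theta)=(1-\delta)(L+1)k/K\le L-\delta L+2\le L.
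\]

Call $i\le K$ \emph{low} if $N_i<x-\sqrt{6x\log L}$. By the Poisson lower tail bound, this has probability at most $L^{-3}$, whether or not $i\in S$. So, except with probability $16/L$, at most $K/(16L^2)$ symbols are low.

Proposition \ref{prop:ineq}(e) gives $\pi K\ge e^L/(8L^4)$. By the choice of $\delta$, the odds \eqref{eq:odds} of a symbol that is not low are at least
\[
\pi\exp\Big\{-\theta\sqrt{6L\log L/\phi(\theta)}-L+\delta L-2\Big\}=\pi L^8e^{-L-2}\ge\frac{L^4}{60K}.
\]
The last quantity is at most one, so the posterior probability of $i\in S$ is at least $L^4/(120K)$.

If $|T|\ge K/(8L^2)$ and at most $K/(16L^2)$ symbols are low, then $T$ contains at least $K/(16L^2)$ symbols that are not low. The posterior probability that none of them is in $S$ is at most $e^{-L^2/1920}$. Adding the three error probabilities proves the lemma.
\end{proof}

Inequality \eqref{eq:Z} and the two lemmas, applied with $Q=\hat P$ and $T=T(\hat P)$, give \eqref{eq:goal}. \hfill$\square$

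\section{Proof of Theorems \ref{thm:dir} and \ref{thm:sym}}\label{app:test}
Write $\ell=\log k$, $\nu=n/k$ and $t_i=kp_i$. A Poisson variable with mean $n\pm n^{2/3}$ lies on the corresponding side of $n$ with probability tending to one. Changing $n$ by $n^{2/3}$ does not affect the hypotheses of either theorem. It therefore suffices to treat independent counts $N_i\sim\Poi(\nu t_i)$. All $o(1)$ terms below are uniform in $P$.

We use three standard tools: the centered $\chi^2$ statistic \cite{ADK}, counts of exceedances \cite{DJ,ACW}, and a one-symbol prior with a truncated second moment, as in \cite{KCG}. The step specific to M-I divergence is Lemma \ref{lem:struct}.

\subsection{Reduction to Extreme Symbols}
Let $V=\sum_i(t_i-1)^2$ and $W=\sum_i[(N_i-\nu)^2-N_i]$. Then $\E W=\nu^2V$ and
\[
{\rm Var}(W)=\sum_i\big[2\nu^2t_i^2+4\nu^3t_i(t_i-1)^2\big]\le2\nu^2(k+V)+4\nu^3(1+\sqrt V)V.
\]
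In both theorems $\nu=k^{o(1)}$. By Chebyshev's inequality, the test that rejects when $W\ge\nu^2k^{2/3}/2$ has vanishing error under $U$ and under every $P$ with $V\ge k^{2/3}$. We include it in both tests below, so only alternatives with $V<k^{2/3}$ remain.

\begin{lem}\label{lem:struct}
Fix $\eta$ such that $1/\eta$ is a positive multiple of $4$, and let $\mathcal B=\{\frac14,\frac14+\eta,\dots,1\}$. Suppose $V<k^{2/3}$, and either
\[
D_\varpi(P\|U)\ge\epsilon\ \text{ and }\ z_i=t_i,\qquad\text{or}\qquad
D_\varpi(U\|P)\ge\epsilon\ \text{ and }\ z_i=1/t_i.
\]
For large $k$, there is $\beta\in\mathcal B$ such that at least $\max\{1,k^{1-\beta-2\eta}\}$ symbols satisfy $\varpi z_i\ge\beta\ell$.
\end{lem}
\begin{proof}
If some $\varpi z_i\ge\ell$, take $\beta=1$. Otherwise, in the two cases respectively, put
\[
f(t)=te^{\varpi(t-1)}-1-(1+\varpi)(t-1),\qquad f(t)=e^{\varpi(1/t-1)}-1+\varpi(t-1).
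\]
Then $f(1)=f'(1)=0$ and $k^{-1}\sum_if(t_i)\ge e^\epsilon-1$.

If $\varpi z_i<\ell/4$, then $f''\le k^{1/4+o(1)}$ between $1$ and $t_i$. By Taylor's formula, these symbols contribute at most $k^{-3/4+o(1)}V=o(1)$ to the average. The other symbols fall into finitely many classes $\beta\ell\le\varpi z_i<(\beta+\eta)\ell$, on which $f(t_i)\le k^{\beta+\eta+o(1)}$. One class must therefore have at least $k^{1-\beta-\eta-o(1)}$ members.
\end{proof}

\subsection{Upper Bounds}
For Theorem \ref{thm:dir}, let $c>\varpi$. Choose $\gamma\in(1,c/\varpi)$ and an admissible $\eta<(\gamma-1)/8$. Let $G_\beta$ be the number of symbols with $N_i\ge\gamma\beta\ell/\log\ell$. Reject if $G_\beta\ge\frac12k^{1-\beta-2\eta}$ for some $\beta\in\mathcal B$.

Under $U$, the bound $\Pr\{\Poi(\nu)\ge x\}\le(e\nu/x)^x$ gives $\E G_\beta\le k^{1-\gamma\beta+o(1)}$. By Markov's inequality, the false alarm probability vanishes.

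Under an alternative, each symbol supplied by Lemma \ref{lem:struct} has mean count at least $(c/\varpi+o(1))\beta\ell/\log\ell$. It is therefore counted in $G_\beta$ with probability $1-o(1)$. With probability $1-o(1)$, at least half of these symbols are counted, and the test rejects.

For Theorem \ref{thm:sym}, the upper bound is trivial if $c<0$. For $c>0$, reject if $\min_iN_i<c$ or $\max_iN_i\ge\ell^{3/2}$. Under $U$, the first event has probability at most $\ell^{\lfloor c\rfloor-c+o(1)}\to0$. The second has probability at most $k(e\nu/\ell^{3/2})^{\ell^{3/2}}\to0$.

Under an alternative, one of the two directed divergences is at least $\epsilon$. Lemma \ref{lem:struct} leaves three cases.
\begin{enumerate}
\item If $D_\varpi(P\|U)\ge\epsilon$, some mean count is at least $\nu\ell/(4\varpi)$, which has order $\ell^2$. The test rejects with probability $1-o(1)$.
\item If $D_\varpi(U\|P)\ge\epsilon$ and $\beta\le1-3\eta$, at least $k^\eta$ mean counts are at most $5\varpi$. One of these counts is zero with probability $1-o(1)$.
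\item If $D_\varpi(U\|P)\ge\epsilon$ and $\beta\ge1-2\eta$, some mean count is at most $\varpi/(1-2\eta)+o(1)$. The test accepts with probability at most $\Pr\{\Poi(\varpi/(1-2\eta))>c\}+o(1)$.
\end{enumerate}
The test does not depend on $\eta$. Letting $\eta\to0$ gives the upper bound.

\subsection{Lower Bounds}
Give weight $t$ to one uniformly chosen symbol and weight $1$ to the others, and normalize to obtain $P$. For Theorem \ref{thm:dir} take $t=\ell/\varpi$. The term of the chosen symbol gives $D_\varpi(P\|U)\ge\log t-\varpi-o(1)\to\infty$. For Theorem \ref{thm:sym} take $t=\varpi/(\ell+\sqrt\ell)$, which gives $D_\varpi(U\|P)\ge\sqrt\ell-\varpi-o(1)\to\infty$. So $P$ belongs to the required class for large $k$.

Omitting the normalization changes only the mean of the Poisson sample size, by $\nu(t-1)=o(\sqrt n)$. This changes the law of the data by $o(1)$ in total variation. We may thus use the likelihood ratio
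\[
\mathcal L=\frac1k\sum_i\lambda(N_i),\qquad \lambda(x)=t^xe^{-\nu(t-1)},
\]
and the minimax error is at least $\E_U\min\{1,\mathcal L\}-o(1)$.

Let $H$ be a set of nonnegative integers with $\sup_H\lambda=o(k)$. Under $U$, the variable $k^{-1}\sum_i\lambda(N_i)\mathbf 1\{N_i\in H\}$ is at most $\mathcal L$. Its mean is $\Pr\{\Poi(\nu t)\in H\}$, and its variance is at most $\sup_H\lambda/k\to0$. Hence the minimax error is at least
\begin{equation}\label{eq:trunc}
\Pr\{\Poi(\nu t)\in H\}-o(1).
\end{equation}

In Theorem \ref{thm:dir} with $c<\varpi$, choose $\gamma\in(c/\varpi,1)$ and $H=\{x:x\le\gamma\ell/\log\ell\}$. Then $\sup_H\lambda\le k^{\gamma+o(1)}$. Since $\nu t\sim(c/\varpi)\ell/\log\ell$, the bound \eqref{eq:trunc} tends to one.

In Theorem \ref{thm:sym}, take $H=\{x:x>c\}$, with least element $x_0$. Then $\sup_H\lambda\le t^{x_0}e^\nu=k\ell^{c-x_0+o(1)}=o(k)$. Since $\nu t\to\varpi$, the bound \eqref{eq:trunc} tends to $\Pr\{\Poi(\varpi)>c\}$. \hfill$\square$

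\end{document}
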